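\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\val}{\boldsymbol{\alpha}}
\newcommand{\sN}{\mathbb{N}}
\newcommand{\sX}{\mathbb{X}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\fI}{\mathcal{I}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\fP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}
\begin{frontmatter}

\title{On the Polynomial-Time Proper Learning of Poisson Binomial Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Poisson binomial distribution is the law of a sum of $n$ independent Bernoulli
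variables. We prove that such a distribution can be learned properly, to total
variation distance $\eps$, in time polynomial in $1/\eps$ and $\log n$. This
answers a question of Daskalakis, Diakonikolas and Servedio and improves the
running time $(1/\eps)^{\fO(\log\log(1/\eps))}$ of Diakonikolas, Kane and
Stewart. The algorithm uses the optimal number
$\fO(\eps^{-2}\sqrt{\log(1/\eps)})$ of samples, and it tolerates model
misspecification with any approximation factor larger than $3$. Its core is a
deterministic scheme for minimizing a quadratic function over all Poisson
binomial distributions. The scheme works in a symmetrized tensor-product basis,
whose size is controlled by counting integer partitions.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper, we study the cost of fitting a Poisson binomial distribution (PBD)
to data. A PBD is the law of $X_1+\dots+X_n$, where the $X_i$ are independent
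Bernoulli variables with arbitrary means $p_1,\dots,p_n$. These laws describe
vote counts, failure counts, aggregate behavior in anonymous games, and every
combinatorial statistic with a real-rooted generating polynomial; see the survey
\cite{TT}. A learning algorithm observes independent copies of the sum and must
return a distribution within total variation distance $\eps$ of the truth. It is
{\em proper} if it returns a parameter vector $(q_1,\dots,q_n)\in[0,1]^n$, so
that its hypothesis is again a PBD. Since the set of PBDs is not convex, proper
learning leads to a nonconvex optimization problem.

Daskalakis, Diakonikolas and Servedio \cite{DDS} gave an improper learner with
polynomial running time. Their proper learner searches the cover of \cite{DP} and
takes time $(1/\eps)^{\fO(\log^2(1/\eps))}$, and they asked whether polynomial
time is possible. Searching a cover cannot achieve this, because an $\eps$-cover
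needs $(1/\eps)^{\Omega(\log(1/\eps))}$ elements \cite{DKSa}. Diakonikolas, Kane
and Stewart \cite{DKSb} showed that every PBD is close to one with
$\fO(\log(1/\eps))$ distinct parameters. By solving a polynomial system for each
choice of multiplicities, they reached time
$(1/\eps)^{\fO(\log\log(1/\eps))}$. They conjectured that polynomial time is
attainable, and noted that this was open even for $n=\fO(\log(1/\eps))$. We know
of no later improvement. We prove the conjecture.

The main idea comes from the work of Lu, Mao, Xu and Yang \cite{LMXY} on neural
network approximation of symmetric Korobov functions. They prune a sparse grid by
weighing cost against benefit, replace each orbit of tensor-product basis
functions by one symmetrized function, and count the remaining ordered
multi-indices by integer partitions. A related count for polynomials appears in
\cite{BDOT}. Following this plan, we depart from \cite{DKSb} in three ways.
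First, we prune the multiplicities down to a hyperbolic cross, which has
polynomial size although its dimension $d$ is unbounded. Second, we solve each
polynomial system by linear algebra on symmetrized monomials. The partition count
then cancels the factor $d^d$ in the cost, which for $d\asymp\log(1/\eps)$ is
exactly the superpolynomial overhead. Third, we compare distributions on
$\fO(\log(1/\eps))$ bins, which gives robustness and the optimal sample size.

Several other ingredients have earlier sources. Reducing the number of distinct
coordinates while fixing power sums underlies the study of Vandermonde varieties
\cite{Arnold,Kostov}, the degree principle \cite{Timofte,Riener}, and
\cite{DKSb}. Perturbing by high powers and reading solutions from multiplication
matrices are standard in real algebraic geometry \cite{BPR}. Symmetry was
combined with the eigenvalue method in \cite{CGK} and with critical point
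computations in \cite{FLSSV}. The bounds of \cite{FLSSV} require regularity
assumptions and depend on the number of variables and the total degree. In our
problem both are of order $n$, and those bounds are then exponential in $n$.

\subsection{Notations}

\textbf{1}. We write $\sN=\{0,1,\dots\}$ and $\sN_+=\{1,2,\dots\}$. Distributions
are regarded as sequences on $\sZ$. For a sequence $u$ and $I\subset\sZ$, put
$u(I)=\sum_{j\in I}u(j)$ and $\|u\|_1=\sum_j|u(j)|$. Thus
$\dtv(P,Q)=\frac12\|P-Q\|_1$.

\textbf{2}. The generating function of $u$ is $\sum_ju(j)z^j$, and
$\widehat u(\theta)$ is its value at $z=e^{\mathrm i\theta}$. The difference
$\nabla u(j)=u(j)-u(j-1)$ multiplies the generating function by $1-z$. We often
use $\|u*u'\|_1\le\|u\|_1\|u'\|_1$.

\textbf{3}. Running times count bit operations. Accuracy and confidence
parameters are rounded down to powers of $1/2$. A parameter vector is returned as
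a list of rational values with their multiplicities.

\subsection{Structure of the paper}

Section~\ref{sec:main} states an optimization result, Theorem~\ref{thm:opt}, and
the learning result, Theorem~\ref{thm:learn}. Section~\ref{sec:sparse} reduces
the class of PBDs to polynomially many multiplicity patterns.
Section~\ref{sec:sym} uses symmetry to optimize over one pattern.
Sections~\ref{sec:thm1} and \ref{sec:thm2} prove the two theorems. A
discretization inequality is proved in the appendix.

\section{Set-up and main results}\label{sec:main}

\begin{definition}[Poisson binomial distributions]
For $\vp\in[0,1]^n$, let $P_{\vp}$ be the distribution with generating function
$\prod_{i=1}^n(1-p_i+p_iz)$, and let $\fP_n:=\{P_{\vp}:\vp\in[0,1]^n\}$.
\end{definition}

The set $\fP_n$ is a compact subset of $\mathbb R^{n+1}$, and each coordinate of
$P_{\vp}$ is a symmetric function of $\vp$.

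\paragraph{\textbf{Optimization}} Our first result is deterministic.

\begin{theorem}[Quadratic optimization over PBDs]\label{thm:opt}
Let $0<\eps<1$. Let $\Psi$ be a polynomial of degree at most two in $n+1$
variables, with rational coefficients of bit length at most $\tau$. Assume that
$|\Psi(P)-\Psi(Q)|\le\|P-Q\|_1$ for all distributions $P,Q$ on $\{0,\dots,n\}$.
Then a rational vector $\vq\in[0,1]^n$ with
\[
\Psi(P_{\vq})\le\min_{P\in\fP_n}\Psi(P)+\eps
\]
can be computed deterministically in time polynomial in $n$, $\tau$ and $1/\eps$.
\end{theorem}

No convexity of $\Psi$ is assumed. The choice $\Psi(P)=\frac12\|P-H\|_2^2$ gives
an approximate Euclidean projection of any distribution $H$ onto $\fP_n$.

\paragraph{\textbf{Learning}} Our second result allows an arbitrary data
distribution.

\begin{theorem}[Proper learning in polynomial time]\label{thm:learn}
Fix $\gamma>0$. There is an algorithm with the following property. Given $n$ and
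$\eps,\delta\in(0,1/2)$, it draws
\[
\fO\!\left(\frac{\sqrt{\log(1/\eps)}+\log(1/\delta)}{\eps^2}\right)
\]
independent samples from an unknown distribution $D$ on $\{0,\dots,n\}$ and runs
in time polynomial in $1/\eps$, $\log n$ and $\log(1/\delta)$. It returns
$\vq\in[0,1]^n$ such that, with probability at least $1-\delta$,
\[
\dtv(D,P_{\vq})\le(3+\gamma)\min_{P\in\fP_n}\dtv(D,P)+\eps .
\]
In particular, $\dtv(D,P_{\vq})\le\eps$ if $D\in\fP_n$. The implied constant and
the polynomial depend only on $\gamma$.
\end{theorem}

For constant $\delta$ and large $n$, learning a PBD requires
$\Omega(\eps^{-2}\sqrt{\log(1/\eps)})$ samples, even for improper algorithms with
unlimited time \cite{DKSa}. Hence Theorem~\ref{thm:learn} achieves properness,
polynomial time and the optimal sample size together.

\begin{remark}
The exponents in our running times are large, and we have not optimized them. The
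theorems settle the complexity of the problem but do not give a practical method.
They also do not cover summands that take more than two values.
\end{remark}

\section{Sparse approximation by sums of binomials}\label{sec:sparse}

A {\em pattern} is a vector $\vm=(m_1,\dots,m_d)\in\sN_+^d$ of any length
$d\ge0$. Its {\em weight} is
\[
W(\vm):=\prod_{i=1}^d(2m_i)\ \ge\ 2^d .
\]
For $s\in\sN$ and $\vx\in[0,1]^d$, let $P_{s,\vm,\vx}$ be the distribution with
generating function $z^s\prod_{i=1}^d(1-x_i+x_iz)^{m_i}$. It lies in $\fP_n$
whenever $s+\sum_im_i\le n$. The patterns of bounded weight form a hyperbolic
cross, whose size is bounded independently of $d$.

\begin{lemma}\label{lem:patterns}
There are at most $2W_0^2$ patterns of weight at most $W_0$.
\end{lemma}

\begin{proof}
Their number is at most
$W_0^2\sum_{\vm}W(\vm)^{-2}=W_0^2\sum_{d\ge0}(\pi^2/24)^d\le2W_0^2$.
\end{proof}

We will show that patterns of polynomial weight suffice. We first recall some
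classical estimates.

\begin{lemma}\label{lem:basic}
A PBD $P$ with variance $v>0$ satisfies
\[
|\widehat P(\theta)|\le e^{-v\theta^2/5}\quad(|\theta|\le\pi),\qquad
\max_jP(j)\le(2v)^{-1/2},\qquad \|\nabla P\|_1\le(2/v)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $|1-p+pe^{\mathrm i\theta}|^2=1-4p(1-p)\sin^2(\theta/2)$ and
$|\sin(\theta/2)|\ge|\theta|/\pi$. Since $2/\pi^2\ge1/5$, the first bound follows.
Fourier inversion gives $P(j)\le(2\pi)^{-1}(5\pi/v)^{1/2}\le(2v)^{-1/2}$. By
Newton's inequalities $P$ is unimodal, so $\|\nabla P\|_1=2\max_jP(j)$.
\end{proof}

The next lemma says that in a pattern of large weight, one parameter value can be
removed at small cost.

\begin{lemma}\label{lem:merge}
Let $d\ge3$, $\sum_im_i\le n$ and $1/2\ge x_1>\dots>x_d>0$. Then there is
$\vx'\in[0,1/2]^d$ with fewer than $d$ distinct nonzero entries such that
\[
\|P_{0,\vm,\vx}-P_{0,\vm,\vx'}\|_1\le n\left(\frac{8n^2}{W(\vm)}\right)^{1/4}.
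\]
\end{lemma}

\begin{proof}
Put $c_i(\vx):=\prod_{j\ne i}(x_i-x_j)^{-1}$. By Lagrange interpolation,
$\sum_ic_ig(x_i)$ is the coefficient of $y^{d-1}$ in any polynomial $g(y)$ of
degree less than $d$, and
\begin{equation}\label{eq:partial}
\sum_{i=1}^d\frac{c_i}{y-x_i}=\prod_{i=1}^d\frac1{y-x_i}.
\end{equation}
Let $\vx(t)$, $0\le t<T$, be the maximal solution of
\[
m_i\dot x_i=-c_i(\vx),\qquad \vx(0)=\vx,
\]
in the open set $U:=\{x_1>\dots>x_d>0\}$. The sign of $c_i$ is $(-1)^{i-1}$, so
the coordinates with odd index decrease and those with even index increase. In
particular, all coordinates stay in $[0,1/2]$. Since $\sum_ic_i=0$, the mean
$\lambda:=\sum_im_ix_i(t)$ is constant.

We first bound $T$ in two ways. The function $\sum_im_i(x_i(t)-1/4)^d$ has
derivative $-d$ and absolute value at most $n4^{-d}$. Hence
\begin{equation}\label{eq:T1}
T\le n4^{-d}.
\end{equation}
Next, $x_j(t)\le x_{j-1}(0)$ for all $j\ge2$. For odd $j$ this holds because
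$x_j$ decreases, and for even $j$ because $x_j(t)<x_{j-1}(t)$ and $x_{j-1}$
decreases. With $X:=\prod_{j=1}^{d-2}x_j(0)$, we get
$m_d|\dot x_d|\ge\prod_{j<d}x_j(t)^{-1}\ge1/X$. As $x_d$ is monotone and stays in
$[0,1/2]$,
\begin{equation}\label{eq:T2}
T\le nX.
\end{equation}
By monotonicity, $\vx':=\lim_{t\uparrow T}\vx(t)$ exists. Since $T$ is finite and
maximal, $\vx'\in\partial U$. Thus two entries of $\vx'$ coincide or $x_d'=0$.

We now bound the speed of $P_t:=P_{0,\vm,\vx(t)}$. Put $w=z-1$. Applying
\eqref{eq:partial} with $y=-1/w$ gives
\[
\frac{\mathrm d}{\mathrm dt}\prod_i(1+x_iw)^{m_i}
=-\prod_i(1+x_iw)^{m_i}\sum_i\frac{c_iw}{1+x_iw}
=(-w)^d\prod_i(1+x_iw)^{m_i-1}.
\]
In other words, $\dot P_t=\nabla^dP_t'$, where the PBD $P_t'$ has $m_i-1$
parameters equal to $x_i(t)$ for each $i$. Let $R:=\max\{1,\lambda/(2d)\}$. We
claim that
\begin{equation}\label{eq:speed}
\|\dot P_t\|_1\le2^dR^{-d/2}.
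\end{equation}
For $R=1$ this is clear. For $R>1$ we use the usual splitting into independent
groups (see, e.g., \cite{RR}). The parameters of $P_t'$ are at most $1/2$, and
their sum is at least $2dR-d/2\ge d(R+1/2)$. We can therefore greedily select $d$
disjoint groups of them, each with sum in $[R,R+1/2)$. Each group defines a PBD
with variance at least $R/2$, whose first difference has norm at most $2R^{-1/2}$
by Lemma~\ref{lem:basic}. Assigning one factor $\nabla$ to each group proves
\eqref{eq:speed}.

Thus the distance to be estimated is at most $n/Y$, where
$Y:=n/(T2^dR^{-d/2})$. By \eqref{eq:T1} and \eqref{eq:T2},
\[
2^dR^{d/2}\le Y,\qquad 1/X\le2^dY.
\]
The inequality of arithmetic and geometric means and $\lambda\le2dR$ give
\[
X\prod_{i=1}^{d-2}m_i\le\Bigl(\frac{\lambda}{d-2}\Bigr)^{d-2}
\le(2R)^{d-2}\Bigl(1+\frac2{d-2}\Bigr)^{d-2}\le8(2R)^d .
\]
Since $m_{d-1}m_d\le n^2$, we conclude that
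\[
W(\vm)\le2^dn^2\cdot8(2R)^d\cdot2^dY
=8n^2\cdot2^d\bigl(2^dR^{d/2}\bigr)^2Y\le8n^2Y^4 .
\]
This is the required bound on $n/Y$.
\end{proof}

\begin{proposition}\label{prop:sparse}
For every $P\in\fP_n$ and $0<\eps\le1$, there are $s,\vm,\vx$ with
\[
s+\sum_im_i\le n,\qquad W(\vm)\le64\,n^{20}\eps^{-8},\qquad
\|P-P_{s,\vm,\vx}\|_1\le\eps .
\]
\end{proposition}

\begin{proof}
Consider the parameters of $P$ in $(0,1/2]$, and let their pattern list the
multiplicities of the distinct values. Suppose that its weight exceeds
$8n^{10}\eps^{-4}$. Then its length is at least three, since shorter patterns
have weight at most $4n^2$. Lemma~\ref{lem:merge} lowers the number of distinct
nonzero values at an $\ell^1$ cost of at most $\eps/n$, and convolution with the
other summands does not increase this cost. We regroup equal values and repeat
until the weight is at most $8n^{10}\eps^{-4}$.

The parameters in $(1/2,1)$ are treated in the same way after the reflection
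$p\mapsto1-p$. There are at most $n$ steps in total. Finally, concatenate the two
patterns and let $s$ be the number of parameters equal to one.
\end{proof}

Proposition~\ref{prop:sparse} leaves polynomially many optimization problems,
each in $d=\fO(\log(2n/\eps))$ variables. Their degree can be $d$ or larger, so
the general bounds of \cite{BPR} still contain a factor $d^{\Theta(d)}$. We
remove it in the next section.

\section{Symmetrized monomials and optimization over one pattern}\label{sec:sym}

Fix a pattern $\vm$ of length $d\ge1$ and write $W=W(\vm)$. For $j\ge1$, the set
$\{i:m_i=j\}$ is called a {\em block}, and its size is denoted by $d_j$. Let
$G\cong\prod_jS_{d_j}$ be the group of coordinate permutations that preserve
every block. For $\val\in\sN^d$, define the weighted degree and the symmetrized
monomial
\[
|\val|_{\vm}:=\sum_{i=1}^d\frac{\alpha_i}{m_i},\qquad
\psi_{\val}(\vx):=\frac1{|G|}\sum_{\pi\in G}(\pi\vx)^{\val}.
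\]
Call $\val$ {\em ordered} if its entries are nondecreasing within each block.
Sorting $\val$ within blocks changes neither $|\val|_{\vm}$ nor $\psi_{\val}$.
Our index set is
\[
\sX_{\vm}:=\{\val\in\sN^d:\ \val\text{ is ordered},\ |\val|_{\vm}\le6d^2\}.
\]
Without the ordering, this set would have more than $(6d)^d$ elements. The
following count plays the role of \cite[Proposition 1]{LMXY}. It rests on the
fact that a pattern of small weight must have many equal entries, and hence a
large group $G$.

\begin{proposition}\label{prop:count}
$|\sX_{\vm}|\le W^{13}$.
\end{proposition}

\begin{proof}
The restriction of an ordered multi-index to a block of size $d_j$ is a partition
into at most $d_j$ parts. Such partitions have generating function
$\prod_{r=1}^{d_j}(1-y^r)^{-1}$. Therefore
\[
|\sX_{\vm}|\le\sum_{\val\text{ ordered}}e^{(6d^2-|\val|_{\vm})/d}
=e^{6d}\prod_j\prod_{r=1}^{d_j}\bigl(1-e^{-r/(dj)}\bigr)^{-1}.
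\]
Since $(1-e^{-t})^{-1}\le1+1/t$ and $r\le d$, the factor indexed by $(j,r)$ is at
most $2dj/r$. Moreover,
\[
\frac{d^{d_j}}{d_j!}=j^{2d_j}\frac{(d/j^2)^{d_j}}{d_j!}\le j^{2d_j}e^{d/j^2}.
\]
Using $\prod_jj^{d_j}=2^{-d}W$, $\sum_jj^{-2}<2$ and $2^d\le W$, we obtain
\[
|\sX_{\vm}|\le e^{6d}\,W\prod_j\frac{d^{d_j}}{d_j!}
\le\Bigl(\frac{e^8}{4}\Bigr)^dW^3\le2^{10d}W^3\le W^{13}.\qedhere
\]
\end{proof}

The set $\sX_{\vm}$ can be listed in time polynomial in $W$, by starting from
zero and repeatedly adding a unit vector and sorting. We also need the following
standard facts.

\begin{lemma}[\cite{BPR}, Chapters 8 and 10; \cite{Pan}]\label{lem:roots}
The characteristic polynomial of a rational matrix can be computed in polynomial
time. Let $F$ be a nonzero univariate rational polynomial whose list of
coefficients has bit length $\Lambda$. There is an explicit $b$, polynomial in
$\Lambda$, such that the roots of $F$ have modulus at most $2^b$ and distinct
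roots are at least $2^{-b}$ apart. The distinct real roots, and also all complex
roots with multiplicity, can be computed to accuracy $2^{-k}$ deterministically
in time polynomial in $\Lambda$ and $k$.
\end{lemma}

\begin{proposition}[Optimization over one pattern]\label{prop:solve}
Let $\Phi$ be a $G$-invariant polynomial with $\deg_{x_i}\Phi\le2m_i$ for all
$i$, and with rational coefficients of bit length at most $\tau$. For
$0<\eta<1$, a rational point $\vx\in[0,1]^d$ with
$\Phi(\vx)\le\min_{[0,1]^d}\Phi+\eta$ can be computed deterministically in time
polynomial in $W$, $\tau$ and $\log(1/\eta)$.
\end{proposition}

\begin{proof}
In this proof, ``polynomial'' bounds refer to $W$, $\tau$ and $\log(1/\eta)$.
Note that $\Phi$ has at most $\prod_i(2m_i+1)\le W^2$ monomials, each of weighted
degree at most $2d$.

\medskip\noindent\emph{(i) Equations for a minimizer.}
Put $k_i:=3dm_i$, and let $\vx^*$ minimize
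\[
\Phi_\eta(\vx):=\Phi(\vx)+\eta\sum_{i=1}^d\frac{x_i^{k_i}}{k_i}
\]
over $[0,1]^d$. The added term lies in $[0,\eta/3]$, so
$\Phi(\vx^*)\le\min\Phi+\eta/3$. Since $\Phi_\eta$ is $G$-invariant, every point
of the orbit $G\vx^*$ is a minimizer. At a minimizer, each $i$ satisfies $x_i=0$,
$x_i=1$ or $\partial_i\Phi_\eta=0$. In all three cases
$(1-x_i^{k_i})\,x_i\partial_i\Phi_\eta=0$. Hence
\begin{equation}\label{eq:reduce}
x_i^{2k_i}=x_i^{k_i}+\eta^{-1}\bigl(1-x_i^{k_i}\bigr)\,x_i\partial_i\Phi(\vx)
\qquad\text{for all }\vx\in G\vx^*,\quad 1\le i\le d.
\end{equation}
The left side has weighted degree $6d$, and every monomial on the right has
weighted degree at most $5d$.

\medskip\noindent\emph{(ii) An eigenvalue problem of polynomial size.}
Let $g_1,\dots,g_d$ list the elementary symmetric polynomials of positive degree
in the variables of each block. Each $g_r$ is $G$-invariant and is a sum of at
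most $2^d$ monomials of weighted degree at most $d$.

Fix $r$ and $\val\in\sX_{\vm}$, and expand $g_r(\vx)\vx^{\val}$. Its monomials
have weighted degree at most $6d^2+d$. Any monomial of weighted degree above
$6d^2$ has an exponent exceeding $6dm_i=2k_i$ for some $i$. One application of
\eqref{eq:reduce} replaces it by monomials of weighted degree at most $6d^2$. We
obtain explicit rational numbers $a_{\boldsymbol\beta}$, polynomially many and of
polynomial bit length, such that
\[
g_r(\vx^*)\,\vx^{\val}
=\sum_{|\boldsymbol\beta|_{\vm}\le6d^2}a_{\boldsymbol\beta}\,\vx^{\boldsymbol\beta}
\qquad\text{for all }\vx\in G\vx^* .
\]
Averaging over $G$ turns each $\vx^{\boldsymbol\beta}$ into
$\psi_{\boldsymbol\beta}(\vx^*)$. We sort each $\boldsymbol\beta$ and collect
equal terms, so no sum over $G$ is ever evaluated. The resulting coefficients
form row $\val$ of a rational matrix $M_r$ indexed by
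$\sX_{\vm}\times\sX_{\vm}$, and
\begin{equation}\label{eq:eigen}
M_r\boldsymbol\psi=g_r(\vx^*)\,\boldsymbol\psi\quad(1\le r\le d),\qquad
\boldsymbol\psi:=\bigl(\psi_{\val}(\vx^*)\bigr)_{\val\in\sX_{\vm}}.
\end{equation}
The vector $\boldsymbol\psi$ is nonzero because $\psi_{\boldsymbol0}=1$. The
construction of $M_r$ does not use $\vx^*$, and it takes polynomial time by
Proposition~\ref{prop:count}.

\medskip\noindent\emph{(iii) Matching the eigenvalues.}
Let $E_r$ be the set of real eigenvalues of $M_r$. Then
$y_r:=g_r(\vx^*)\in E_r$. By Lemma~\ref{lem:roots}, there is a polynomially
bounded $b\in\sN$ such that, for every $r$, the elements of $E_r$ have modulus at
most $2^b$ and are at least $2^{-b}$ apart. Put $S:=2^{2b+4}$ and
$M:=\sum_rS^{-r}M_r$. By \eqref{eq:eigen}, $\xi:=\sum_rS^{-r}y_r$ is a real
eigenvalue of $M$. For every $r$,
\[
\Bigl|S^r\Bigl(\xi-\sum_{t<r}S^{-t}y_t\Bigr)-y_r\Bigr|
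\le\frac{2^b}{S-1}\le2^{-b-3}.
\]
Thus $y_1,\dots,y_d$ are recovered from $\xi$ one after another, by rounding to
the nearest element of $E_r$. The same elements are selected if all eigenvalues
are only known to accuracy $2^{-b-3}S^{-d}/(d+1)$. We apply this procedure to
every real eigenvalue of $M$. It produces at most $W^{13}$ vectors, one of which
is $(y_1,\dots,y_d)$, to any desired polynomial number of bits.

\medskip\noindent\emph{(iv) Recovering the point.}
Up to sign, the $y_r$ are the coefficients of the monic polynomials
$F_j(z):=\prod_{i:m_i=j}(z-x_i^*)$. Let $0<\rho<1$, and let $\widetilde F_j$ be
monic of the same degree, with coefficients within $(\rho/2)^d$ of those of
$F_j$. On the boundary of the union of the discs of radius $\rho$ around the
roots of $F_j$, we have $|z|\le2$, and hence
$|F_j-\widetilde F_j|<\rho^{d_j}\le|F_j|$. By Rouch\'e's theorem, the roots of
the two polynomials can be matched within distance $2d\rho$.

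For each vector from (iii), we compute the roots of the corresponding polynomials
to accuracy $\rho$, take real parts, and clip them to $[0,1]$. This gives a list
of rational points of $[0,1]^d$. One of them is within $(2d+1)\rho$ of $G\vx^*$ in
the maximum norm. The Lipschitz constant of $\Phi$ on the cube is at most
$2^\tau W^2\sum_i2m_i$. So we can choose $\rho$, with $\log(1/\rho)$ polynomial,
such that this point has value at most $\Phi(\vx^*)+\eta/2$. We evaluate $\Phi$
exactly on the list and return the best point.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}\label{sec:thm1}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Put $W_0:=64n^{20}(2/\eps)^8$. List all pairs $(s,\vm)$ with $W(\vm)\le W_0$ and
$s+\sum_im_i\le n$. By Lemma~\ref{lem:patterns}, there are at most $2(n+1)W_0^2$
of them, and they can be generated by appending one entry at a time.

For each pair, let $\Phi(\vx):=\Psi(P_{s,\vm,\vx})$. Every coordinate of
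$P_{s,\vm,\vx}$ is a $G$-invariant polynomial of degree at most $m_i$ in $x_i$.
It has at most $\prod_i(m_i+1)\le W_0$ monomials, with integer coefficients of
$\fO(n)$ bits. Hence $\Phi$ can be expanded in polynomial time, and it satisfies
the assumptions of Proposition~\ref{prop:solve}. We apply that proposition with
$\eta=\eps/2$; for the empty pattern there is nothing to optimize. We return the
best distribution found, padding its parameters with zeros.

By Proposition~\ref{prop:sparse}, a minimizer of $\Psi$ over $\fP_n$ is within
$\ell^1$ distance $\eps/2$ of some $P_{s,\vm,\vx}$ with $(s,\vm)$ in the list.
The Lipschitz assumption shows that the returned value exceeds the minimum by at
most $\eps/2+\eps/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}\label{sec:thm2}

We use four classical inequalities; see \cite{BLM,Feller,Massart}. Let $Z$ follow
a PBD with mean $\mu$ and variance $\sigma^2$. Bernstein's inequality gives
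$\mathbb P(|Z-\mu|\ge t)\le2\exp(-t^2/(2\sigma^2+2t/3))$ for $t>0$. By the
Berry--Esseen theorem, the distribution function of $Z$ is uniformly within
$\fO(1/\sigma)$ of that of the normal law with the same mean and variance. By the
Dvoretzky--Kiefer--Wolfowitz inequality, an empirical distribution function based
on $N$ samples has uniform error above $t$ with probability at most
$2e^{-2Nt^2}$. Finally, suppose that a function of $N$ independent samples
changes by at most $2/N$ when one sample is changed. By McDiarmid's inequality,
it exceeds its mean by $t$ with probability at most $e^{-Nt^2/2}$.

The following lemma shows that the distance between two PBDs can be read from
short bins. It is a form of Bernstein's inequality for band-limited functions,
and is proved in the appendix.

\begin{lemma}\label{lem:bins}
There is an absolute constant $c_0>0$ with the following property. Let $P,Q$ be
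PBDs with variances at least $v$, and put $u=P-Q$. Let $I_1,\dots,I_B$ be
disjoint intervals, each consisting of $h\le\sqrt v$ integers. Then, for
$0<\gamma\le1$,
\[
\sum_{b=1}^B\sum_{j\in I_b}|u(j)|
\le\sum_{b=1}^B|u(I_b)|+\gamma\|u\|_1+4B\,e^{-c_0\gamma^2v/h^2}.
\]
\end{lemma}

To remove the polynomial dependence on $n$, we use a simple version of the
sparsification in \cite{DP}.

\begin{lemma}\label{lem:few}
Let $P\in\fP_n$ have mean $\mu$ and variance $\sigma^2$. Let $0<t\le1/4$, and let
$n'$ be an integer with $\min\{n,2\sigma^2/t+2\}\le n'\le n$. Then $P$ is within
$\ell^1$ distance $16t\sigma^2$ of the translate of an element of $\fP_{n'}$ by
an integer $s\in[0,n-n']\cap[\mu-n',\mu]$.
\end{lemma}

\begin{proof}
While two parameters $a,b$ lie in $(0,t)$, replace them by $a+b$ and $0$. Their
joint generating function changes by $ab(z-1)^2$, so the step costs at most $4ab$
in $\ell^1$. It also increases their sum of squares by $2ab$. The parameters
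involved stay below $2t$, and their total is constant and at most $2\sigma^2$.
Their sum of squares therefore never exceeds $4t\sigma^2$, and the total cost is
at most $8t\sigma^2$. Treat the parameters in $(1-t,1)$ symmetrically.

These steps preserve the mean and the quantity
$\sum_i\min\{p_i,1-p_i\}\le2\sigma^2$. Hence at most $2\sigma^2/t+2$ parameters
remain in $(0,1)$. Choose $n'$ coordinates that include all of them, and let $s$
be the sum of the other parameters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $P\in\fP_n$ be closest to $D$. Denote its mean and variance by $\mu$ and
$\sigma^2$, and put $\omega:=\|D-P\|_1$. We may assume that $\gamma\le1/40$ is
rational and that $\eps$ is below a constant depending on $\gamma$. All implied
constants below depend only on $\gamma$. We will find $Q\in\fP_n$ such that, with
probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
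\|D-Q\|_1\le(3+7\gamma)\,\omega+\fO(\eps).
\end{equation}
Rescaling $\gamma$ and $\eps$ then gives the theorem. If $\omega\ge2/3$, every
$Q$ satisfies \eqref{eq:goal}, so the analysis may assume $\omega<2/3$. Put
$L:=\lceil\log(1/\eps)\rceil$.

\medskip\noindent\emph{(i) Location and scale.}
Draw $\fO(\log(1/\delta))$ samples. With probability at least $1-\delta/2$, the
empirical mass of every interval is within $0.02$ of its $D$-mass, and hence
within $0.36$ of its $P$-mass. We assume this from now on. Find a shortest
interval of integers with empirical mass at least $1/2$. Let $j_0$ be its left
endpoint and $\ell\ge1$ its number of points.

By Chebyshev's inequality, $[\mu-3\sigma,\mu+3\sigma]$ has $P$-mass at least
$8/9$, so its empirical mass exceeds $1/2$. The chosen interval has $P$-mass at
least $0.14>1/9$, so it meets $[\mu-3\sigma,\mu+3\sigma]$. Together with
Lemma~\ref{lem:basic}, these facts give
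\begin{equation}\label{eq:scale}
\ell\le6\sigma+1,\qquad\sigma\le8\ell,\qquad|\mu-j_0|\le25\ell .
\end{equation}

\medskip\noindent\emph{(ii) The bins and the statistical error.}
Let $h:=\max\{1,\lfloor c_1\ell/\sqrt L\rfloor\}$, where the constant
$0<c_1\le1/1536$ satisfies $c_0\gamma^2\ge2(1536c_1)^2$. Cover the integers $j$
with $|j-j_0|\le C_1(\ell\sqrt L+L)$ by as few consecutive intervals of $h$
points as possible, and call their union $J$. By \eqref{eq:scale} and Bernstein's
inequality, a large absolute constant $C_1$ ensures $\lfloor\mu\rfloor\in J$ and
$P(J^c)\le\eps$. These intervals and the set $J^c$ form a partition $\fI$ of
$\sZ$ into $B=\fO(L)$ cells. Write
\[
\|u\|_{\fI}:=\sum_{I\in\fI}|u(I)|\le\|u\|_1 .
\]

Number the intervals consecutively as $I_b$, with $\lfloor\mu\rfloor\in I_0$, and
put $r:=1+\sigma/h=\fO(\sqrt L)$. Since $|b|\le|j-\mu|/h+2$ for $j\in I_b$, we
have $\sum_b(1+b^2/r^2)P(I_b)=\fO(1)$. Also $\sum_b(1+b^2/r^2)^{-1}=\fO(r)$. By
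the Cauchy--Schwarz inequality, $\sum_{I\in\fI}\sqrt{P(I)}=\fO(L^{1/4})$.

Let $H$ be the empirical distribution of
$N:=\lceil(\sqrt L+\log(2/\delta))/\eps^2\rceil$ fresh samples. Then
\[
\mathbb E\|H-D\|_{\fI}\le\sum_{I\in\fI}\sqrt{\frac{D(I)}N}
\le\frac{\fO(L^{1/4})}{\sqrt N}+\sqrt{\frac{B\omega}N}
\le\fO(\eps)+\gamma\omega+\frac{B}{\gamma N}.
\]
The last term is $\fO(\eps)$. By McDiarmid's inequality, with probability at
least $1-\delta/2$,
\begin{equation}\label{eq:stat}
\|P-H\|_{\fI}\le(1+\gamma)\omega+\fO(\eps).
\end{equation}
In (iii) and (iv) we compute $Q\in\fP_n$ with
\begin{equation}\label{eq:fit}
\|Q-H\|_{\fI}\le(1+\gamma)\|P-H\|_{\fI}+\fO(\eps).
\end{equation}

\medskip\noindent\emph{(iii) Fitting when $\ell\le\eps^{-3}$.}
Put $n':=\min\{n,\lceil128\ell^4/\eps\rceil+2\}$. Lemma~\ref{lem:few}, with
$t=\eps/\ell^2$, gives $\widetilde P$ with $\|P-\widetilde P\|_1=\fO(\eps)$. It is
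the translate of an element of $\fP_{n'}$ by an integer $s$ satisfying
\begin{equation}\label{eq:shifts}
0\le s\le n-n',\qquad|s-j_0|\le25\ell+n'.
\end{equation}

Next we replace $\|\cdot\|_{\fI}$ by quadratic forms. Let
$A':=\lceil B/\gamma\rceil$ and $A:=A'+B=\fO(L)$. Consider all vectors
$(a_I)_{I\in\fI}$ of positive integers with sum at most $A$. There are
$\binom AB\le2^A=\eps^{-\fO(1)}$ of them. For every $u$,
\begin{equation}\label{eq:weights}
\|u\|_{\fI}^2\le\min_{(a_I)}\ A\sum_{I\in\fI}\frac{u(I)^2}{a_I}
\le(1+\gamma)\|u\|_{\fI}^2 .
\end{equation}
The first inequality is Cauchy--Schwarz. For the second, when
$\|u\|_{\fI}\ne0$, take $a_I=1+\lfloor A'|u(I)|/\|u\|_{\fI}\rfloor$ and use
$A/A'\le1+\gamma$.

For each $s$ in \eqref{eq:shifts} and each $(a_I)$, the function
\[
\Psi(Q'):=\sum_{I\in\fI}\frac{\bigl(Q'(I-s)-H(I)\bigr)^2}{2a_I}
\]
satisfies the assumptions of Theorem~\ref{thm:opt} with $n'$ in place of $n$. We
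minimize it over $\fP_{n'}$ to accuracy $\eps^2/(2A)$. We translate the result by
$s$, by appending $s$ ones and $n-n'-s$ zeros to its parameters. Let $Q$ be the
candidate closest to $H$ in $\|\cdot\|_{\fI}$. By \eqref{eq:weights},
\[
\|Q-H\|_{\fI}^2\le(1+\gamma)\|\widetilde P-H\|_{\fI}^2+\eps^2,
\]
which implies \eqref{eq:fit}.

\medskip\noindent\emph{(iv) Fitting when $\ell>\eps^{-3}$.}
Here a single binomial suffices, as in \cite{DDS,DP}. Put $\eta:=\eps^3$, and
note that $\ell/7\le\sigma\le8\ell$. Consider the $\fO(\eta^{-2})$ pairs
\[
\mu'\in\eta\ell\,\sZ,\quad v'\in\eta\ell^2\sZ
\quad\text{with}\quad
|\mu'-j_0|\le26\ell,\quad \frac{\ell^2}{100}\le v'\le64\ell^2,\quad
v'\le\mu'\Bigl(1-\frac{\mu'}n\Bigr).
\]
For each pair, $m^*:=\mu'^2/(\mu'-v')$ lies in $(\mu',n]$. With
$m:=\lceil m^*\rceil$, the law $\operatorname{Bin}(m,\mu'/m)$ belongs to $\fP_n$.
Its mean is $\mu'$, and its variance $\mu'-\mu'^2/m$ lies in $[v',v'+1]$. These
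binomials are our candidates.

By concavity, $\sigma^2\le\mu(1-\mu/n)$, and the right side is $1$-Lipschitz in
$\mu\in[0,n]$. Hence the list contains a pair with
$\mu'\in[\mu-\eta\ell,\mu]$ and
$v'\in[\sigma^2-2\eta\ell^2,\sigma^2-\eta\ell^2]$. The normal distribution
functions associated with this candidate and with $P$ differ by $\fO(\eta)$. By
the Berry--Esseen theorem and $1/\ell<\eta$, the candidate is within
$\fO(B\eta)=\fO(\eps)$ of $P$ in $\|\cdot\|_{\fI}$. The same theorem lets us
compute the distance of every candidate to $H$ with error $\fO(\eps)$, by
evaluating the normal distribution function to accuracy $\eta$ at $\fO(B)$
points. The candidate $Q$ with the least computed distance satisfies
\eqref{eq:fit}.

\medskip\noindent\emph{(v) From bins to total variation.}
Let $u:=P-Q$. By \eqref{eq:stat} and \eqref{eq:fit},
\begin{equation}\label{eq:binned}
\|u\|_{\fI}\le(2+4\gamma)\omega+\fO(\eps)\le3/2 .
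\end{equation}
We claim that
\begin{equation}\label{eq:compare}
\|u\|_1\le\|u\|_{\fI}+\gamma\|u\|_1+\fO(\eps).
\end{equation}
Outside $J$ we have
$\sum_{j\notin J}|u(j)|\le P(J^c)+Q(J^c)\le|u(J^c)|+2\eps$. This proves
\eqref{eq:compare} if $h=1$.

Suppose that $h\ge2$. Then $h\le c_1\ell/\sqrt L$ and $\sigma\ge\ell/12$. Let
$\mu_Q$ and $\sigma_Q^2$ be the mean and variance of $Q$, and let $E$ be the
union of the cells that meet $[\mu_Q-4\sigma_Q,\mu_Q+4\sigma_Q]$. Then
$Q(E)\ge15/16$, and \eqref{eq:binned} gives $P(E)\ge15/16-3/4=3/16$. On the other
hand, Lemma~\ref{lem:basic} gives
\[
P(E)\le\frac{8\sigma_Q+1+2h}{\sigma}+\eps
\le\frac{8\sigma_Q}{\sigma}+36c_1+\eps\le\frac{8\sigma_Q}\sigma+\frac18 .
\]
Thus $\sigma_Q\ge\sigma/128\ge\ell/1536$. We may therefore apply
Lemma~\ref{lem:bins} with $v=(\ell/1536)^2$. By the choice of $c_1$, its last
term is at most $4Be^{-2L}=\fO(\eps)$. This proves \eqref{eq:compare}.

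Combining \eqref{eq:binned} and \eqref{eq:compare}, we obtain
\[
\|D-Q\|_1\le\omega+\frac{2+4\gamma}{1-\gamma}\,\omega+\fO(\eps)
\le(3+7\gamma)\omega+\fO(\eps),
\]
which is \eqref{eq:goal}.

The number of samples is as claimed. In (iii), the order $n'$, the number of
calls to Theorem~\ref{thm:opt} and the inverse accuracy are all
$\eps^{-\fO(1)}$, and the coefficients of $\Psi$ have bit length polynomial in
$L$ and $\log N$. Everything else requires polynomially many operations on
numbers of bit length polynomial in $\log n$, $L$ and $\log N$. These bounds hold
for every outcome of the samples; if a list of candidates is empty, we return
$\vq=\boldsymbol0$. This completes the proof.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:bins}}

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$
and vanishes outside $[-2,2]$. Define
\[
\kappa(y):=\frac1{2\pi}\int_{\mathbb R}\chi(\theta)e^{-\mathrm iy\theta}\,\mathrm d\theta,
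\qquad C_0:=\max\Bigl\{1,\int_{\mathbb R}|\kappa'(y)|\,\mathrm dy\Bigr\},
\qquad\rho:=\frac{\gamma}{C_0h}\le1 .
\]
The sequence $K(j):=\rho\,\kappa(\rho j)$ satisfies
$\widehat K(\theta)=\chi(\theta/\rho)$ for $|\theta|\le\pi$, and
$\|\nabla K\|_1\le\rho C_0=\gamma/h$. Write $u=u_1+u_2$ with $u_1:=K*u$. Then
$\|\nabla u_1\|_1\le(\gamma/h)\|u\|_1$. By Fourier inversion and
Lemma~\ref{lem:basic}, for every $j$,
\[
|u_2(j)|\le\frac1\pi\int_{|\theta|\ge\rho}e^{-v\theta^2/5}\,\mathrm d\theta
\le\frac{e^{-v\rho^2/10}}\pi\int_{\mathbb R}e^{-v\theta^2/10}\,\mathrm d\theta
\le\frac{2}{\sqrt v}\,e^{-v\rho^2/10}.
\]

On an interval $I$ of $h$ points, each value of $u_1$ differs from the average
$u_1(I)/h$ by at most $\sum_{j\in I}|\nabla u_1(j)|$. Hence
\[
\sum_{j\in I}|u(j)|
\le|u(I)|+h\sum_{j\in I}|\nabla u_1(j)|+2h\sup_j|u_2(j)| .
\]
Summing over $I_1,\dots,I_B$ and using $h\le\sqrt v$ proves the lemma with
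$c_0=1/(10C_0^2)$. \qed

\end{document}
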